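# Functional Dimension Reduction without a Reproducing Kernel: the Risk of Basis-Free Methods under Gaussian and Non-Gaussian Independent Scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Lian (2020) placed functional sliced inverse regression (FSIR) in a reproducing kernel Hilbert space because principal components may represent the indices poorly. We ask how far any method can go without such a kernel. A method is called basis-free if it commutes with the rotations of $L_2[0,1]$. We assume that the standardized principal scores are i.i.d., symmetric and sub-Gaussian, with a positive density of finite Fisher information, and that the link is regular in Hellinger distance. For every covariance spectrum and every set of indices, we give an explicit formula for the local minimax prediction risk of basis-free methods. For Gaussian scores the formula is sharp up to constants and an additive $\log n/n$, and it depends on the eigenvalue gaps. For every other score law it is sharp up to a logarithmic factor, and the gaps play no role. The same covariance and index can therefore be polynomially harder in the Gaussian case. In the Brownian design of Wang and Lian the best basis-free rate is $n^{-5/6}$, whereas their kernel permits $n^{-6/7}$. The procedures attaining our bounds are benchmarks and use some knowledge of the model.

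*Key words and phrases:* Convergence rate; Equivariance; Functional data; Independent components; Sliced inverse regression.

## 1. Introduction: functional dimension reduction with and without a kernel

Let $X$ be a centered process in $L_2[0,1]$ with covariance operator $\Gamma=\sum_j\lambda_j\varphi_j\otimes\varphi_j$. Here $\lambda_1\ge\lambda_2\ge\cdots>0$ is summable and $\{\varphi_j\}$ is an orthonormal basis. Write $X=\sum_j\lambda_j^{1/2}Z_j\varphi_j$. In sufficient dimension reduction (sdr), the response follows the model

$$Y\mid X\sim Q_U,\qquad U=(\langle\beta_1,X\rangle,\ldots,\langle\beta_M,X\rangle)^\top ,$$

where the link $\{Q_u:u\in\mathbb R^M\}$ is a family of distributions. The target is the span of $\beta_1,\ldots,\beta_M$. Functional linear regression (FLR) is the case $M=1$, $Q_u=N(u,\sigma^2)$.

Ferré and Yao (2003) extended sliced inverse regression (Li; 1991) to this model through functional principal component analysis (FPCA). Chen et al. (2023) proved that this approach is minimax when the indices have rapidly decaying coefficients in $\{\varphi_j\}$. Following Cai and Yuan (2012), Wang and Lian (2020) instead placed the indices in the reproducing kernel Hilbert space (RKHS) of a kernel $K$. They obtained the FLR rate, which is governed by the eigenvalues $s_j$ of $T=K^{1/2}\Gamma K^{1/2}$. See also Balasubramanian et al. (2022).

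The simulations of Wang and Lian show FPCA deteriorating as $K$ and $\Gamma$ become misaligned. An upper bound for the RKHS estimator does not tell us whether the kernel is needed to repair this. One might select principal components instead of truncating them, let the response choose the basis as in partial least squares (Delaigle and Hall; 2012), or use moments beyond the second. All these methods commute with rotations of $L_2[0,1]$. We determine the risk of the whole class, model by model, for i.i.d. scores and regular links (assumptions (A1)–(A3) below).

Three costs appear.

1. Each coefficient must be estimated or dropped, as in the ideal risk of Donoho and Johnstone (1994).
2. Signal on the $j$th component loses a fraction at least of order $\min(1,j/n)$, even if few components matter.
3. Signal leaks between components with close eigenvalues. This cost is unavoidable for Gaussian scores and avoidable for all other score laws satisfying (A1).

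The closest earlier results concern linear regression. Ng (2004) and Warmuth et al. (2024) gave lower bounds for rotation-invariant algorithms on particular designs, and Ayme and Loureiro (2025) treated rules that are linear in the responses. Wu et al. (2025) compared specific algorithms instance by instance. Kim et al. (2026) showed that principal component regression dominates all monotone spectral filters. Our results cover all equivariant methods, nonlinear multiple-index links, and non-Gaussian scores.

Our lower bound uses infinitesimal rotations, as Wahl (2022) did for eigenspaces. The upper bounds borrow the splitting of the spectrum in Tsigler and Bartlett (2023), the tests of Baraud and Birgé (2018), and contrast functions from independent component analysis (Comon; 1994; Hyvärinen; 1999; Auddy and Yuan; 2025). The main new tools are two dimension-free inequalities for sample eigenvectors, Lemmas 4 and 5. The first is a finite-sample relative of the overlap formula of Ledoit and Péché (2011).

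Section 2 describes the methods and Section 3 states the rates. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Basis-free methods and their risk

A method maps $n$ i.i.d. pairs $(X_i,Y_i)$ to a subspace $\hat{\mathcal S}$ of dimension at most $M$. It is *basis-free* if, for every orthogonal operator $O$, replacing each $X_i$ by $OX_i$ changes $\hat{\mathcal S}$ to $O\hat{\mathcal S}$. For randomized methods this is required in distribution. Any method that forms linear combinations of the curves, with coefficients computed from their inner products and the responses, is basis-free.

Normalize the indices so that $\mathrm{Var}(U)=I$, and write

$$U=\sum_j\theta_jZ_j,\qquad \theta_j\in\mathbb R^M,\qquad t_j=|\theta_j|^2 .$$

Thus $t_j$ is the squared multiple correlation of $Z_j$ with $U$, and $\sum_jt_j=M$. For a finite-dimensional space $F\subset L_2[0,1]$, put

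$$L(F)=\sum_{l=1}^M\min_{b\in F}E^*\langle\beta_l-b,X^*\rangle^2,$$

where $E^*$ averages over an independent copy $X^*$ of $X$. This is the prediction risk of Wang and Lian, summed over the indices and minimized over representatives in $F$.

Let $\mathcal N$ be the set of models obtained by replacing each $\theta_j$ by $c_j\theta_j$, with $c_j\in[1/2,1]$. The link and the law of $X$ are kept. In each model, $L$ is computed from that model's indices. We study

$$R_n=\inf_{\hat{\mathcal S}\text{ basis-free}}\ \sup_{\mathcal N}EL(\hat{\mathcal S}).$$

The infimum includes methods tuned to the link, the score law, $\{\lambda_j\}$ and $\{t_j\}$. The supremum over $\mathcal N$ prevents them from storing the exact sizes of the coefficients.

### 2.2 The estimators

We split the sample into at most seven blocks of equal size. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the Gram matrix of the first block. Let $x_i$ be the corresponding sample eigenfunctions, scaled so that $\|x_i\|^2=\mu_i$, and put $F_m=\mathrm{span}(x_1,\ldots,x_m)$.

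For *Gaussian scores*, let $\hat v_i$ be the average of $\langle x_i,X\rangle^2$ over four further blocks. We keep $x_i$ when $(\mu_i,\hat v_i)$ falls in a deterministic set, constructed in Section A.3. The retained functions span a working space $\hat F$.

For *non-Gaussian scores*, we search each $F_m$ for the projections that are farthest from Gaussian, as measured by the empirical characteristic function at one frequency. Section A.5 gives the details. The resulting functions form a dictionary.

The sdr space is then estimated on new blocks. In the Gaussian case one may run FSIR on the scores of $\hat F$. In general we choose among finitely many candidates for $U$ by pairwise tests.

## 3. Convergence rates of basis-free methods

Let $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following assumptions.

**(A1)** The $Z_j$ are i.i.d. and sub-Gaussian, with an even, positive, absolutely continuous density $p$. With $\psi=-p'/p$, we have $\mathcal I=E\psi(Z_1)^2<\infty$.

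**(A2)** For some $C_Q$ and all $u,v$, $h(Q_u,Q_v)\le C_Q|u-v|e^{C_Q(|u|+|v|)}$.

**(A3)** There is no $x\ne0$ such that $Q_{u+sx}=Q_u$ for all $u$ and $s$.

In (A1), $\mathcal I\ge1$, with equality only for the normal law. Assumption (A2) holds for $Y=g(U)+\epsilon$ with normal noise if $\nabla g$ grows at most exponentially. It is preserved when $Y$ is sliced. Assumption (A3) says that $M$ is the structural dimension, and it allows symmetric links. We assume nothing about the decay rate or spacing of the eigenvalues.

Put $\kappa_{kk}=1$ and, for $j\ne k$,

$$\kappa_{jk}=\frac1{1+ng_{jk}},\qquad g_{jk}=\Big(\frac{\lambda_j}{\lambda_k}-1\Big)^2+(\mathcal I-1)\Big(1+\frac{\lambda_j^2}{\lambda_k^2}\Big).$$

Define

$$\rho_n=\inf_{A\subset\mathbb N}\bigg\{\sum_{j\notin A}t_j+\sum_{k\ge1}\min\Big(\frac1n,\ \sum_{j\in A}t_j\kappa_{jk}\Big)\bigg\}.\tag{3.1}$$

Signal outside $A$ is given up. Signal $j\in A$ leaks into coordinate $k$ with weight $\kappa_{jk}$. Each coordinate is then either ignored or estimated at cost $1/n$.

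Unless stated otherwise, constants depend only on $M$, $p$, $C_Q$ and a signal strength $\alpha$ defined in (A.7). This $\alpha$ is positive under (A1)–(A3). For Gaussian scores it is bounded below in terms of the link alone. Let

$$r_j=\sum_k\min(1,\lambda_k^2/\lambda_j^2)\ \ge j .$$

**Proposition 1.** *Under (A1),*

$$\rho_n\ \ge\ c\sum_j\Big\{\min\Big(t_j,\frac1n\Big)+t_j\min\Big(1,\frac{r_j}n\Big)\Big\}.\tag{3.2}$$

*If $p$ is not normal, the reverse inequality holds with another constant.*

**Theorem 1.** *Let $X$ be Gaussian.*

*(a) There is a selection rule, depending only on $n$, $\{\lambda_j\}$ and $\{t_j\}$, such that*
$$\sup_{\mathcal N}E\{L(\hat F)+\dim(\hat F)/n\}\le C\rho_n .$$
*Here $C$ depends only on $M$.*

*(b) Under (A2) and (A3), $R_n\le C(\rho_n+\log n/n)$.*

*(c) Let $\tilde Y$ be a fixed finite slicing of $Y$ with $\mathrm{Var}(E[U\mid\tilde Y])$ nonsingular. Then FSIR on $\hat F$ satisfies $EL(\hat{\mathcal S})\le C\rho_n$. Here $C$ depends only on $M$, the slice probabilities and the smallest eigenvalue of that matrix.*

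**Theorem 2.** *Assume (A1)–(A3), with $p$ not normal. There is a basis-free method, depending only on $n$, $M$, $p$ and the link, such that*

$$\sup_{\mathcal N}EL(\hat{\mathcal S})\le C\sum_j\Big\{\min\Big(t_j,\frac{\log n}n\Big)+t_j\min\Big(1,\frac{r_j}n\Big)\Big\}\le C'\rho_n\log n\qquad(n\ge2).$$

We now turn to the lower bound. Let $D_n=\#\{j:t_j>1/n\}$.

**Theorem 3.** *Under (A1) and (A2),*

$$R_n\ge c\rho_n-C/n .$$

*Moreover, at the given model itself, every basis-free method satisfies*

$$EL(\hat{\mathcal S})\ge c\max\Big\{\rho_n-\frac{D_n}n,\ \sum_{j:\,t_j\le1/n}t_j\Big\}-\frac Cn .\tag{3.3}$$

*These constants do not depend on $\alpha$.*

Under (A1)–(A3), therefore, $R_n\asymp\rho_n$ for Gaussian scores whenever $\rho_n\ge C\log n/n$. By Theorem 1(a), a working space of optimal order can be chosen without the observed responses.

The logarithm in Theorem 2 cannot be removed in general. Consider FLR with $\lambda_2=\cdots=\lambda_{d+1}$, $d=\lfloor\sqrt n\rfloor$, and a spectrum with $r_1\le2$ and $r_2\le d+2$. Take $t_2=c\log n/n$ and $t_1=1-t_2$. Then $\rho_n\asymp1/n$ for non-normal $p$. A basis-free method has the same risk wherever $t_2$ is placed among the tied coordinates. For small $c$, Fano's inequality bounds this risk below by a multiple of $\log n/n$.

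The next result involves no neighbourhood.

**Corollary 1.** *Fix a model satisfying (A1)–(A3), and $0<\gamma<1$. If some sequence of basis-free methods has risk $O(n^{-\gamma})$ at this model, then $\rho_n=O(n^{-\gamma})$. The converse holds for Gaussian scores, and up to a factor $\log n$ otherwise.*

We can also bound the possible gain over ordinary truncation.

**Corollary 2.** *Assume (A2) and the conditions of Theorem 1(c). For some $m$, FSIR on $F_m$ has risk at most $C(R_n+1/n)^{1/2}$, where $C$ also depends on the quantities in Theorem 1(c).*

For Gaussian $X$, an injective $K$ and indices in its RKHS, the results also apply to $K^{1/2}X$. Formula (3.1), computed in the eigensystem of $T$, then describes all methods that use the curves only through $\langle X_i,KX_{i'}\rangle$ and return combinations of the $KX_i$. This permits a comparison of two kernels at a single model.

## 4. Examples

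### 4.1 The designs of Wang and Lian

In their first simulation, $\sqrt2\cos(j\pi t)$ has eigenvalue $(|j-j_0|+1)^{-2}$. The indices involve 50 cosines, so $D_n\le50$. One index involves only the first three cosines, whose ranks in the spectrum are of order $j_0$. By (3.2) and (3.3), every basis-free method has risk at least $c\min(1,j_0/n)-C/n$. Deterioration for large $j_0$ is thus shared by the whole class.

Their second simulation has $\Gamma(s,t)=1+\min(s,t)$ and indices $\sin(\pi t+1)$ and $\cos(\pi t+1)$. The eigenfunctions solve $\lambda\varphi''=-\varphi$, $\varphi'(1)=0$, $\varphi'(0)=\varphi(0)$. Hence $\lambda_j\asymp j^{-2}$ and, with a choice of signs, $\varphi_j(1)\to\sqrt2$ and $(-1)^{j-1}\varphi_j(0)\to\sqrt2$. Integration by parts gives

$$\langle\beta,\varphi_j\rangle=\lambda_j\big[\beta'(1)\varphi_j(1)+\{\beta(0)-\beta'(0)\}\varphi_j(0)-\langle\beta'',\varphi_j\rangle\big].$$

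Since $\beta_1'(1)\neq0$, we have $t_j=O(j^{-6})$, and this order is attained along the even or the odd integers. Take $A=\{j\le n^{1/6}\}$ in (3.1), and use the second term in (3.3). The best basis-free risk at this model has exact order $n^{-5/6}$.

Their second-order Sobolev kernel has $s_j=O(j^{-6})$. Apply Lemma 8 to the image under $K^{1/2}$ of the first $k$ eigenfunctions of $T$. With $k\asymp n^{1/7}$, the risk is $O(s_{k+1}+k/n)=O(n^{-6/7})$. No basis-free method attains this rate.

### 4.2 Gaussian and non-Gaussian scores

Take $1<a<b<2$, $M=1$ and $\lambda_j=j^{-a}$. Let $t_j$ be proportional to $j^{-b}$ when $j$ is a power of two, and zero otherwise. This defines a fixed index in $L_2[0,1]$. Fix a link satisfying (A2) and (A3).

For Gaussian scores, $\kappa_{jk}\le Cj^2/\{n(j-k)^2\}$. Keeping component $j$ therefore costs at most $C(1+j\sqrt{t_j})/n$ in (3.1). If $t_j\ge1/n$, the coordinates with $|k-j|\le j\sqrt{t_j}/2$ show that it costs at least a multiple of this amount. Dropping it costs $t_j$. The two costs balance at $j\asymp n^{2/(2+b)}$.

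For non-Gaussian scores we apply Theorem 2 with $r_j\asymp j$. The result is

$$R_n\asymp n^{-2b/(2+b)}\quad\text{for normal }p,\qquad R_n=O(\log^2n/n)\quad\text{for every other }p\text{ in (A1)}.$$

## 5. Conclusion

For independent scores, the cost of working without a kernel has one part that depends on the ranks of the relevant components. Every score law in (A1) incurs it. Another part depends on the eigenvalue gaps, and only the Gaussian law incurs it. A suitable kernel can avoid both because it supplies information that rotation of the data destroys.

Our upper bounds establish what is attainable, but they are not practical algorithms. The Gaussian selection rule uses $\{\lambda_j\}$ and $\{t_j\}$. The estimators in Theorems 1(b) and 2 use the link and an exhaustive search. Dependent scores, and bounds that remain uniform as $p$ approaches the normal law, are not treated.

## Appendix: Proofs

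### A.1 Conventions and proof of Proposition 1

We identify $b\in L_2[0,1]$ with $a=(\lambda_k^{1/2}\langle b,\varphi_k\rangle)_k\in\ell_2$, so that $\langle b,X\rangle=\langle a,Z\rangle$. Let $e_j$ be the unit vectors, $\Lambda=\mathrm{diag}(\lambda_k)$, and $\Theta$ the matrix with rows $\theta_j^\top$. Matrix norms are Hilbert–Schmidt unless marked otherwise. Then $L(F)=\|(I-P_F)\Theta\|^2\le M$, where $P_F$ is the orthogonal projection in $\ell_2$. On $\mathcal N$ we have $I/4\le\Theta^\top\Theta\le I$.

Since $1/n\le\rho_n\le M$, we may assume that $n$ is large. Dividing $n$ by a constant changes $\rho_n$ by a bounded factor. In the upper bounds we therefore write $n$ for the block size.

Changing the sign of the $j$th score in all curves preserves their law and their inner products. It changes only the sign of the $j$th coordinate of a function constructed from these inner products. We call this *sign symmetry*.

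For a vector $V$ of $M$ linear forms in $Z$, put $h^2(V)=Eh^2(Q_U,Q_V)$. Then

$$h^2(V)\lesssim E|U-V|^2.\tag{A.1}$$

This is trivial if $E|U-V|^2>1$. Otherwise it follows from (A2), Cauchy–Schwarz and sub-Gaussianity.

Integration by parts gives, for $b\in\ell_2$,

$$E\,\partial_bf(Z)=E\{f(Z)\langle b,\psi(Z)\rangle\},\qquad E\langle b,\psi(Z)\rangle^2=\mathcal I|b|^2.\tag{A.2}$$

Here $\psi$ acts coordinatewise, and $f$ is a bounded smooth function of finitely many linear forms with bounded gradient.

*Proof of Proposition 1.* Since $\kappa_{kk}=1$, we have $\rho_n\ge\sum_k\min(t_k,1/n)$. Also $\kappa_{jk}\ge c\min(1,\lambda_k^2/\lambda_j^2)/n$, where we may take $c\le1/M$. After inserting this lower bound, each inner sum in (3.1) is at most $1/n$. The sum over $k$ is therefore at least $c\sum_{j\in A}t_jr_j/n$. This proves (3.2).

If $\mathcal I>1$, then $\kappa_{jk}\lesssim\min(1,\lambda_k^2/\lambda_j^2)/n$ for $j\ne k$. Taking $A=\{j:r_j\le n\}$ gives the reverse inequality. ∎

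### A.2 Sample principal components

Let $\mathbf Z$ be the $n\times\infty$ score matrix of the first block, with columns $z_k$. The Gram matrix $G=\mathbf Z\Lambda\mathbf Z^\top$ has eigenpairs $(\mu_i,u_i)$. Put $w_i=\mathbf Z^\top u_i$ and $y_i=\Lambda w_i$. The function $\sum_rv_rX_r$ is identified with $\Lambda\mathbf Z^\top v$. In particular, $x_i$ is identified with $y_i$.

**Lemma 1.** *Assume (A1). Let $\mathcal B\subset\mathbb N$ have at most $c_0n$ elements, with $c_0$ small. Suppose that $\lambda_k\le\tau$ for $k\notin\mathcal B$ and $\sum_{k\notin\mathcal B}\lambda_k^2\le n\tau^2$. Put*

$$\Xi=\sum_{k\notin\mathcal B}\lambda_k(z_kz_k^\top-I),\qquad G_0=\mathbf Z_{\mathcal B}\Lambda_{\mathcal B}\mathbf Z_{\mathcal B}^\top+\Xi,\qquad d_i=|y_i|^2+n\tau^2 .$$

*On an event $\mathcal E$ of probability at least $1-Ce^{-cn}$, the following hold for all $v\in\mathbb R^n$ and all $k$:*

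*(i) $nI/2\le\mathbf Z_{\mathcal B}^\top\mathbf Z_{\mathcal B}\le2nI$, $\ \|\Xi\|_{op}\lesssim n\tau$, and $\sum_{l\notin\mathcal B}\lambda_l^2\langle z_l,v\rangle^2\lesssim n\tau^2|v|^2$;*

*(ii) $|\Lambda\mathbf Z^\top v|^2+n\tau^2|v|^2\asymp|G_0v|^2/n+n\tau^2|v|^2$;*

*(iii) $\sum_iy_{ik}^2/d_i\lesssim1$.*

*The eigenvalues need not be ordered.*

*Proof.* The first bound in (i) is standard sub-Gaussian covariance concentration (Vershynin; 2018, Theorem 4.6.1). For fixed weights $a_l$, Bernstein's inequality and a net of the sphere give

$$\Big\|\sum_la_l(z_lz_l^\top-I)\Big\|_{op}\lesssim\sqrt n\,|a|_2+n|a|_\infty$$

with probability at least $1-2e^{-n}$. The weights $\lambda_l$ and $\lambda_l^2$, $l\notin\mathcal B$, give the rest of (i). Part (ii) follows from (i) and $G_0v=\mathbf Z_{\mathcal B}(\Lambda_{\mathcal B}\mathbf Z_{\mathcal B}^\top v)+\Xi v$.

The matrix $G_0$ differs from $G$ by a multiple of $I$, so the $u_i$ are its eigenvectors. Applying (ii) to $\sum c_iu_i$ and to each $u_i$ gives $|\sum c_iy_i|^2\lesssim\sum c_i^2d_i$. Duality gives (iii). ∎

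**Lemma 2.** *Assume (A1). If $r_j\le c_1n$, with $c_1$ small, there is a deterministic $m_j\le\min(Cr_j,c_0n)$ such that $E\,\mathrm{dist}^2(e_j,F_{m_j})\lesssim r_j/n$.*

*Proof.* For a small constant $\varepsilon$, take $\tau=\varepsilon\lambda_j$, $\mathcal B=\{k:\lambda_k>\tau\}$ and $m_j=|\mathcal B|\le r_j/\varepsilon^2$. Lemma 1 applies if $c_1\le c_0\varepsilon^2$. Let $\Pi$ project onto the $u_i$ with $i>m_j$. Weyl's inequality gives $\|G_0\Pi\|_{op}\le\|\Xi\|_{op}\lesssim n\varepsilon\lambda_j$ on $\mathcal E$.

Let $\tilde z$ be the residual of $z_j$ after projection on the other columns of $\mathbf Z_{\mathcal B}$. On $\mathcal E$, $|\tilde z|^2\ge n/2$. The vector $v=\tilde z/(\lambda_j|\tilde z|^2)$ satisfies $\Lambda_{\mathcal B}\mathbf Z_{\mathcal B}^\top v=e_j$ and $G_0v=z_j+\Xi v$. For small $\varepsilon$, $|G_0\Pi v|\le|\Pi\tilde z|/2$. Therefore

$$|\Pi\tilde z|\le2|\Xi v|+2|z_j-\tilde z| .$$

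Since $\Lambda\mathbf Z^\top(I-\Pi)v\in F_{m_j}$, Lemma 1(ii) gives, on $\mathcal E$,

$$\mathrm{dist}^2(e_j,F_{m_j})\lesssim\sum_{k\notin\mathcal B}\lambda_k^2\langle z_k,v\rangle^2+\frac{|\Xi v|^2+|z_j-\tilde z|^2}n .$$

We have $E|z_j-\tilde z|^2\le m_j$. Given $\mathbf Z_{\mathcal B}$ with $|\tilde z|^2\ge n/2$, the other two terms have expectation at most $C|v|^2\sum_{k\notin\mathcal B}\lambda_k^2\lesssim r_j/n$. Off $\mathcal E$ the distance is at most one. ∎

### A.3 Proof of Theorem 1(a)

Here the scores are Gaussian. We begin with a formula of Kac–Rice type.

**Lemma 3.** *Let $w\in\mathbb R^\infty$ and the $(n-1)\times\infty$ matrix $W$ have independent standard normal entries. Put $y=\Lambda w$, $\mu=\sum_k\lambda_kw_k^2$ and $P=I-yy^\top/|y|^2$. For even measurable $\Psi\ge0$,*

$$E\sum_i\Psi(w_i)=c_nE\Big[\Psi(w)\,|y|^{-(n-1)}\big|\det(WP\Lambda PW^\top-\mu I)\big|\Big],\tag{A.3}$$

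*where $c_n$ does not depend on $\Lambda$.*

*Proof.* First take dimension $d\ge n$. The singular value decomposition of an $n\times d$ matrix $\mathbf X$ has Jacobian $\prod_i\sigma_i^{d-n}\prod_{i<l}|\sigma_i^2-\sigma_l^2|$. Separate one singular triple and put $x=\mathbf X^\top u_i$. The other triples form a matrix $\tilde{\mathbf X}$ with $n-1$ rows in $x^\perp$. Comparing Jacobians, and using polar coordinates for $x$, transforms Lebesgue measure into a constant multiple of

$$|x|^{-(n-1)}\big|\det(\tilde{\mathbf X}\tilde{\mathbf X}^\top-|x|^2I)\big|\,d\tilde{\mathbf X}\,dx\,du .$$

The Gaussian density factors because $\mathbf X^\top\mathbf X=xx^\top+\tilde{\mathbf X}^\top\tilde{\mathbf X}$. The $N(0,\Lambda)$ density restricted to $x^\perp$ equals $|x|(2\pi x^\top\Lambda x)^{-1/2}$ times the conditional density on that hyperplane. Substituting $x=\Lambda^{1/2}w$ gives (A.3), with a constant depending only on $(n,d)$.

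Let $d\to\infty$, with $\Psi$ bounded, continuous and depending on finitely many coordinates. The left side converges because $G$ has simple eigenvalues almost surely. The integrand on the right converges almost surely and is bounded in $L^2$ for large $d$. Taking $\Psi=1$ shows that the constants converge. Such functions determine the two measures. ∎

For the rest of this section, take $m=\lfloor c_0n\rfloor-2$, $\mathcal B=\{1,\ldots,m\}$ and $\tau^2=\lambda_m^2+n^{-1}\sum_{k>m}\lambda_k^2$. If $\lambda_j\le\lambda_m$, then $r_j\ge m$. Otherwise $r_j\gtrsim n\tau^2/\lambda_j^2$. Hence (3.2) gives

$$\sum_jt_j\min(1,\tau^2/\lambda_j^2)\lesssim\rho_n.\tag{A.4}$$

**Lemma 4.** *For all $j,k$, $\ E\sum_iy_{ik}^2w_{ij}^2/d_i\lesssim n\kappa_{jk}$.*

*Proof.* The left side is at most $E|z_j|^2=n$. It therefore suffices to prove, for $\lambda_j\ne\lambda_k$, that

$$E\sum_i(\lambda_j-\lambda_k)^2w_{ij}^2w_{ik}^2/d_i\lesssim1.\tag{A.5}$$

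We compare the model with three models in which the gap is smaller.

In (A.3), write $(y_j,y_k)=r(\cos\vartheta,\sin\vartheta)$. By sign symmetry, and by exchanging $j$ and $k$, it suffices to treat $0<\vartheta\le\pi/4$. Put

$$\omega=\lambda_j^{-1},\qquad\delta=\lambda_k^{-1}-\lambda_j^{-1},\qquad x=\delta\sin^2\vartheta,\qquad q=\delta\sin\vartheta\cos\vartheta .$$

Then $q^2=x(\delta-x)$ and $|d\vartheta|=|dx|/(2|q|)$. The numerator in (A.5) is $r^4q^2$.

Rotate these two coordinates so that $(y_j,y_k)$ becomes $(r,0)$. This preserves the law of $W$. The corresponding block of $\Lambda^{-1}$ becomes

$$\Omega=\begin{pmatrix}\omega+x&q\\ q&\omega+q^2/x\end{pmatrix}.$$

The density of $(y_j,y_k)$ is $(2\pi)^{-1}\det\Omega\,\exp[-r^2\{(\omega+x)^2+q^2\}/2]$.

Fix $r$, $x$, the other coordinates of $w$, and the rotated $W$. Then $|y|$, $\mu$ and the rotated $P$ do not depend on $\delta$. The matrix in (A.3) has the form $N_0+N\Omega^{-1}N^\top$, with $N_0$ and $N$ also free of $\delta$. The function

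$$\pi(q):=\det\Omega\cdot\det(N_0+N\Omega^{-1}N^\top)=\det\begin{pmatrix}\Omega&-N^\top\\N&N_0\end{pmatrix}$$

is a polynomial of degree at most two in $q$. On the quadrant $0<x/\delta<1$, the measure in (A.3) therefore has density

$$|q|^{-1}e^{-r^2q^2/2}|\pi(q)|$$

with respect to a measure that does not depend on $\delta$.

Now change $\lambda_k$ so that $\delta$ becomes $0.6\delta$, $0.7\delta$ or $0.8\delta$. Let $q_1,q_2,q_3$ be the values of $q$ in these models at the same $x$. For $x/\delta\le1/2$, the ratios $q_l^2/q^2$ lie in $[0.2,0.8]$ and differ by at least $0.1$. Lagrange interpolation gives $|\pi(q)|\lesssim\sum_l|\pi(q_l)|$. Also

$$|q|^{-1}\le|q_l|^{-1},\qquad r^2q^2e^{-r^2q^2/2}\lesssim e^{-r^2q_l^2/2}.$$

The contribution to (A.5) is thus at most

$$C\sum_{l=1}^3E_l\sum_i(y_{ij}^2+y_{ik}^2)/d_i ,$$

where $E_l$ refers to the $l$th modified spectrum. Lemma 1(iii), with $\mathcal B\cup\{j,k\}$ and the same $\tau$, bounds the inner sum by a constant on $\mathcal E$. It is always at most $n$. This proves (A.5). ∎

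Choose $A$ attaining (3.1) within a factor two, and delete from it every $j$ with $\lambda_j\le\tau$. By (A.4), the value in (3.1) remains $O(\rho_n)$. Now $A\subset\mathcal B$. Put $f(w)=\sum_{j\in A}t_jw_j^2$.

Insert $1=\sum_ky_{ik}^2/d_i+n\tau^2/d_i$ and use Lemma 1(iii). On $\mathcal E$,

$$\sum_i\min\{1,f(w_i)\}\lesssim\sum_k\min\Big\{1,\sum_{j\in A}t_j\sum_i\frac{y_{ik}^2w_{ij}^2}{d_i}\Big\}+n\tau^2\sum_{j\in A}\frac{t_j}{\lambda_j^2}.$$

Lemma 4, Jensen's inequality and (A.4) give

$$E\sum_i\min\{1,f(w_i)\}\lesssim n\rho_n.\tag{A.6}$$

We would like to keep $x_i$ when $f(w_i)>1$, but $f(w_i)$ is not observed. The next lemma shows that two numbers predict it well enough.

**Lemma 5.** *Let $w$ be chosen uniformly from $w_1,\ldots,w_n$, with a random sign, and define $y$ and $\mu$ as in Lemma 3. Let $s=\chi^2_{n+3}/|y|^2$, with an independent chi-squared variable. Then*

$$\min\{1,E(f(w)\mid\mu,s)\}\lesssim E(\min\{1,f(w)\}\mid\mu,s).$$

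*Proof. Step 1: the conditional law.* The density of $s$ given $w$ is proportional to $|y|^{n+3}s^{(n+1)/2}e^{-s|y|^2/2}$. By (A.3), the law of $w$ given $s$ has density proportional to

$$e^{-s|y|^2/2}E_W|q_{W,\mu}(w)|,\qquad q_{W,\mu}=|y|^4\det(WP\Lambda PW^\top-\mu I),$$

with respect to standard Gaussian measure.

For fixed $W$ and $\mu$, this $q_{W,\mu}$ is a quartic form in $w$. Indeed, put $N=W\Lambda W^\top-\mu I$, $a=Wy$ and $b=W\Lambda y$. The determinant formula for a rank-two update gives

$$q_{W,\mu}=\det N\cdot\big\{(|y|^2-a^\top N^{-1}b)^2+a^\top N^{-1}a\,(y^\top\Lambda y-b^\top N^{-1}b)\big\}.$$

Let $l$ minimize $\eta_k=\lambda_k^{-1}+s\lambda_k$. A minimizer exists because $\eta_k\to\infty$. Replace $w_l$ by the variable $\mu$, so that

$$w_l=\pm\sqrt{g/\lambda_l},\qquad g=\mu-\sum_{k\ne l}\lambda_kw_k^2 .$$

Let $\nu$ be the probability law of $(w_k)_{k\ne l}$ whose density with respect to standard Gaussian measure is proportional to

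$$1\{g>0\}\exp\Big(-\frac{\eta_lg}2-\frac s2\sum_{k\ne l}\lambda_k^2w_k^2\Big).$$

Including the Gaussian factor, the exponent is $-\frac12\sum_{k\ne l}(\eta_k-\eta_l)\lambda_kw_k^2$ plus a constant. Truncating the sums and passing to the limit in total variation shows that $\nu$ has log-concave finite-dimensional marginals.

Write $q_{W,\mu}=A_W\pm B_W\sqrt g$, with $A_W$ and $B_W$ polynomials in $(w_k)_{k\ne l}$. The sum of the two absolute values is comparable to $\sqrt{\mathcal P_W}$, where $\mathcal P_W=A_W^2+gB_W^2$ has degree at most eight. The law given $(\mu,s)$ therefore has a $\nu$-density $\varpi$ which, up to normalization and a bounded factor, equals $E_W\sqrt{\mathcal P_W/g}$.

*Step 2: a reverse Hölder inequality.* Carbery and Wright (2001) proved that, under any log-concave probability measure, a nonzero polynomial $\mathcal P$ of degree at most eight satisfies

$$\|\mathcal P\|_r\le C_r\|\mathcal P\|_1\quad(r\ge1),\qquad \Pr(|\mathcal P|<\varepsilon\|\mathcal P\|_1)\le C\varepsilon^{1/8}.$$

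The constants do not depend on the dimension. Our polynomials are almost sure limits of their truncations. The second inequality bounds the $L^1$ norms of the truncations, and the first gives uniform integrability. Both inequalities thus hold under $\nu$.

The function $g$ is a decreasing limit of concave functions of finitely many coordinates, so $t\mapsto\nu(g\ge t)$ is log-concave. If $g_0$ is a median of $g$, then $\nu(g<\varepsilon g_0)\le1-2^{-\varepsilon}\le\varepsilon$ for $0<\varepsilon<1$. Hölder's inequality now gives

$$\big\|\sqrt{\mathcal P_W/g}\big\|_{4/3}\le\big\|\sqrt{\mathcal P_W}\big\|_{12}\,\|g^{-1/2}\|_{3/2}\lesssim\sqrt{\|\mathcal P_W\|_1/g_0}\lesssim\big\|\sqrt{\mathcal P_W/g}\big\|_1 .$$

The last step holds because $g\le g_0$ and $\mathcal P_W\ge c\|\mathcal P_W\|_1$ occur together with probability at least $1/4$. Minkowski's inequality over $W$ gives $\|\varpi\|_{4/3}\lesssim1$.

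*Step 3.* The function $f$ is a quadratic polynomial in $(w_k)_{k\ne l}$, nonnegative on $\{g>0\}$. Hence

$$E(f\mid\mu,s)\lesssim\|f\|_4\lesssim\|f\|_1,\qquad \Pr(f<\varepsilon\|f\|_1\mid\mu,s)\lesssim\nu(f<\varepsilon\|f\|_1)^{1/4}.$$

The conditional probability is at most $1/2$ for a small constant $\varepsilon$. The lemma follows. ∎

*The selection rule.* Let $\zeta(\mu,s)=1\{E(f\mid\mu,s)>1\}$. Keep the indices

$$\mathcal J=\{i:\zeta(\mu_i,\hat s_i)=1\},\qquad \hat s_i=(n+3)/\hat v_i .$$

Given the first block, $\hat v_i/|y_i|^2$ has law $\chi^2_{4n}/(4n)$. The density of $\log\{\hat s_i|y_i|^2/(n+3)\}$ at $v$ is therefore comparable to $\sqrt n\exp\{-2n(e^{-v}-1+v)\}$. With $s$ in place of $\hat s_i$, it is comparable to $\sqrt n\exp\{-(n+3)(e^v-1-v)/2\}$.

For $|v|\le1/2$ we have $e^v-1-v\le e(e^{-v}-1+v)$, so the first density is at most a constant times the second. The remaining event has probability at most $2e^{-cn}$, and $E\sum_if(w_i)\le nM$. Lemma 5 and (A.6) yield

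$$E\Big\{|\mathcal J|+\sum_{i\notin\mathcal J}f(w_i)\Big\}\lesssim n\rho_n .$$

*Approximation.* Fix a model in $\mathcal N$, and let $\Theta_A$ retain its rows in $A$. On $\mathcal E$, let

$$V=\mathbf Z_{\mathcal B}(\mathbf Z_{\mathcal B}^\top\mathbf Z_{\mathcal B})^{-1}\Lambda_{\mathcal B}^{-1}(\Theta_A)_{\mathcal B}.$$

By (A.4) and Lemma 1(i), $n\tau^2\|V\|^2\lesssim\rho_n$ and $\|\Lambda\mathbf Z^\top V-\Theta\|^2\lesssim\rho_n$. Also $G_0V=\mathbf Z\Theta_A+\Xi V$.

Let $\Pi$ project onto the $u_i$ with $i\notin\mathcal J$. The columns of $\Lambda\mathbf Z^\top(I-\Pi)V$ lie in $\hat F$. By Lemma 1(ii),

$$L(\hat F)\lesssim\rho_n+\|\Pi\mathbf Z\Theta_A\|^2/n\quad\text{on }\mathcal E .$$

Sign symmetry removes the cross terms, so $E\|\Pi\mathbf Z\Theta_A\|^2\le E\sum_{i\notin\mathcal J}f(w_i)$. Off $\mathcal E$ we use $L\le M$. This proves Theorem 1(a). ∎

### A.4 Proof of Theorem 1(b) and (c)

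By (A2), $u\mapsto Q_u(B)$ is locally Lipschitz for every event $B$. Define

$$\alpha=\inf_{\mathcal N}\ \inf_{|x|=1}\ \sup_{B,\phi}E\{\phi(U)\,\partial_xQ_U(B)\},\tag{A.7}$$

where $\phi$ is smooth and compactly supported, with $|\phi|\le1$ and $|\nabla\phi|\le1$.

The vector $U$ has a positive density, so the supremum is positive under (A3). By (A.2) and mollification, the expectation equals

$$E\big[Q_U(B)\{\phi(U)\langle\Theta(\Theta^\top\Theta)^{-1}x,\psi(Z)\rangle-\partial_x\phi(U)\}\big].$$

This is continuous in $(\Theta,x)$, so the supremum is lower semicontinuous. Since $\mathcal N$ is compact in Hilbert–Schmidt norm, $\alpha>0$. For Gaussian scores, the same argument applies to the compact set $I/4\le\mathrm{Var}(U)\le I$.

**Lemma 6.** *Assume (A1) and (A2). If the coefficient vectors of $V$ span $S$, then $\alpha^2L(S)\lesssim h^2(V)$.*

*Proof.* Assume $L(S)>0$. Let $(\ell,x)$ be the top eigenpair of $\Theta^\top(I-P_S)\Theta$, so that $L(S)/M\le\ell\le1$. Along the unit vector $b=(I-P_S)\Theta x/\sqrt\ell$, we have $\partial_bV=0$ and $\partial_bU=\sqrt\ell\,x$. Apply (A.2), after mollification, to $\phi(U)\{Q_U(B)-Q_V(B)\}$. This gives

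$$\sqrt\ell\,E\{\phi(U)\partial_xQ_U(B)\}=E\big[\{Q_U(B)-Q_V(B)\}\{\phi(U)\langle b,\psi(Z)\rangle-\sqrt\ell\,\partial_x\phi(U)\}\big].$$

The right side is at most $\sqrt2(\sqrt{\mathcal I}+1)h(V)$. ∎

**Lemma 7.** *Let $\mathcal V$ be a finite set of candidates with weights $w(V)\ge0$. From a new block, using only the link and the values of the candidates, one can select $\hat V$ such that*

$$Eh^2(\hat V)\lesssim\min_V\Big\{h^2(V)+\frac{w(V)}n\Big\}+\frac{1+\log_+\Sigma}n,\qquad \Sigma=\sum_Ve^{-w(V)-cnh^2(V)} .$$

*Proof.* Let $\chi(x)=(x-1)/(x+1)$, with $\chi(\infty)=1$ and $0/0=1$. Baraud and Birgé (2018, Proposition 3) show that, for any law $P$ and densities $q,q'$,

$$E_P\,\chi(\sqrt{q'/q})\le4h^2(P,q)-\tfrac38h^2(P,q'),\qquad E_P\,\chi^2(\sqrt{q'/q})\le3\sqrt2\,\{h^2(P,q)+h^2(P,q')\}.$$

Apply this to the joint laws of $(X,Y)$ with indices $V$ and $V'$. Their density ratio does not involve the law of $X$. Let $\mathsf T(V,V')=-\mathsf T(V',V)$ be the sample average of $\chi(\sqrt{q'/q})$.

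Fix $V_0$, and put $\mathrm{pen}(V)=w(V)/(cn)$. By Bernstein's inequality and a union bound, with probability at least $1-\Sigma e^{-cz}$,

$$\mathsf T(V_0,V)-\mathrm{pen}(V)\le5h^2(V_0)-h^2(V)/8+z/n\quad\text{for all }V.$$

Let $\hat V$ minimize $\mathrm{pen}(V)+\max_{V'}\{\mathsf T(V,V')-\mathrm{pen}(V')\}$. Compare with $V_0$, taking $V'=V_0$ in the criterion for $\hat V$. On the event above,

$$h^2(\hat V)/8\le10h^2(V_0)+2\,\mathrm{pen}(V_0)+2z/n.$$

Integrating over $z$ proves the lemma. ∎

**Lemma 8.** *Let $F$ be a fixed space of dimension $D$.*

*(a) Under (A1)–(A3), there is an estimator based on the link, the responses and the scores of $F$, with $EL\lesssim L(F)+(D+\log n)/n$ on $\mathcal N$.*

*(b) Under the conditions of Theorem 1(c), FSIR on $F$ has $EL\lesssim L(F)+(D+1)/n$.*

*Proof.* We may assume $D\le c_0n$, since $L\le M$. Outside an event of probability $2e^{-cn}$, the sample and population variances on $F$ agree within a factor two.

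(a) Use one block to choose an empirically orthonormal basis of $F$. Take as candidates the points of $n^{-1/2}\mathbb Z^{D\times M}$ of norm at most $3\sqrt M$, with zero weights. Rounding $P_F\Theta$ and using (A.1) gives a candidate with $h^2\lesssim L(F)+D/n$.

Let $\gamma$ be the coefficient matrix of any candidate $V$, and let $P_\gamma$ and $P_\Theta$ project onto the column spaces. Since $\gamma$ is bounded and has rank at most $M$, Lemma 6 gives

$$\|\gamma-P_FP_\Theta\gamma\|^2\lesssim\|(I-P_\Theta)P_\gamma\|^2\le\|(I-P_\gamma)P_\Theta\|^2\lesssim h^2(V).$$

The matrices $P_FP_\Theta\gamma$ form a bounded set in a space of dimension at most $M^2$. Cover this set by $(C\sqrt n)^{M^2}$ balls of radius $n^{-1/2}$. For each center $\gamma_0$, the lattice sum of $e^{-cn\|\gamma-\gamma_0\|^2}$ is at most $C^{DM}$. Hence $\log\Sigma\lesssim D+\log n$. Lemmas 6 and 7 prove (a).

(b) Let $\mathbf v$ be the vector of slice indicators and $C_0=E(U\mathbf v^\top)$, which has rank $M$. Gaussianity gives $E(Z\mathbf v^\top)=\Theta C_0$. The population coefficient in the regression of $\mathbf v$ on $F$ is thus $B=P_F\Theta C_0$. The residual is uncorrelated with $F$ and has bounded fourth moment. On the event above, the least squares coefficient $\hat B$ therefore has expected squared error $O(D/n)$.

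Let $\hat\Delta=\mathrm{diag}(\hat p_l^{-1/2})$, where $\hat p_l$ are the slice frequencies. Except with exponentially small probability, $I\le\hat\Delta\le CI$. The FSIR space is the range of the best rank-$M$ approximation $B_M$ to $\hat B\hat\Delta$ in the empirical norm. Since $B\hat\Delta$ has rank at most $M$, we have $\|B_M-B\hat\Delta\|\lesssim\|\hat B-B\|$. Consequently

$$L(\hat{\mathcal S})\lesssim\|(I-P_{\hat{\mathcal S}})\Theta C_0\hat\Delta\|^2\lesssim L(F)+\|\hat B-B\|^2 .\qquad∎$$

Apply Lemma 8 conditionally on $\hat F$ and use Theorem 1(a). Every step is computed from inner products of curves and from responses, so the estimators are basis-free. This completes the proof of Theorem 1.

### A.5 Proof of Theorem 2

**Lemma 9.** *Assume (A1), with $p$ not normal. From the inner products of two blocks one can construct a set $\mathcal D\ni0$ of at most $4n^2+1$ functions such that, for all $j$,*

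$$E\,\mathrm{dist}^2(e_j,\mathcal D)\lesssim\min(1,r_j/n).$$

*Proof. Step 1: a contrast.* The function $g(x)=\log E\cos(xZ_1)+x^2/2$ is even and analytic near zero. It is $O(x^4)$ and is not identically zero. Hence there are $\sigma\in\{-1,1\}$ and $\omega>0$ such that $\sigma g(x)/x^3$ is positive and increasing on $(0,\omega]$.

Put $\Phi(a)=\sigma E\cos(\omega\langle a,Z\rangle)$ and $\Phi^*=\Phi(e_1)$. For $|a|=1$,

$$\Phi(a)=\sigma\exp\Big\{-\frac{\omega^2}2+\sum_kg(\omega a_k)\Big\},\qquad \sigma g(\omega|a|_\infty)\le\sigma\sum_kg(\omega a_k)\le\sigma g(\omega)|a|_\infty .$$

It follows that

$$\Phi^*-\Phi(a)\asymp1-|a|_\infty=\tfrac12\min_{k,\pm}|a\pm e_k|^2\qquad(|a|=1).\tag{A.8}$$

The first two derivatives of $\Phi$ are bounded on $\ell_2$.

*Step 2: the dictionary.* Let $\Phi_n$, $\langle\cdot,\cdot\rangle_n$ and $|\cdot|_n$ be the empirical contrast, inner product and norm on the second block. For a small constant $\eta$ and each $m\le c_0n$, consider

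$$\mathcal A=\{a\in F_m:|a|_n=1,\ \Phi_n(a)\ge\Phi^*-\eta\}.$$

Choose a maximizer of $\Phi_n$ on $\mathcal A$, add it to $\mathcal D$, and delete from $\mathcal A$ its open empirical ball of radius $1/2$. Repeat until $\mathcal A$ is empty or $4m$ points have been chosen.

*Step 3: accuracy.* It suffices to treat $r_j\le c_1n$. Take $m=m_j$ from Lemma 2. Put $\delta=\mathrm{dist}(e_j,F_m)$ and

$$\xi=\sup_{a,b\in F_m,\ |a|\le2,\ |b|\le1}\big\{|\partial_b(\Phi_n-\Phi)(a)|+|\langle a,b\rangle_n-\langle a,b\rangle|\big\}.$$

The summands of both empirical processes are Lipschitz in $(a,b)$ in sub-exponential norm. Bernstein's inequality and chaining over $2^{-l}$-nets of a $2m$-dimensional ball give

$$(E\xi^2)^{1/2}\lesssim\sum_{l\ge1}2^{-l}\big(\sqrt{ml/n}+ml/n\big)\lesssim\sqrt{m/n}.$$

By Lemma 2, it remains to prove $\mathrm{dist}(e_j,\mathcal D)\lesssim\delta+\xi$. Since $0\in\mathcal D$, we may assume that $\delta+\xi$ is a small multiple of $\eta$.

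If $|a|_n=1$, then $\big||a|-1\big|\lesssim\xi$ and $|\Phi_n(a)-\Phi(a)|\le2\xi$. By (A.8), for small $\eta$, each point of $\mathcal A$ lies within $1/10$ of some $\pm e_k$. There are at most $4m$ such clusters, because $\sum_k|P_{F_m}e_k|^2=m$. Each deletion removes exactly one cluster. Thus $\mathcal D$ contains a maximizer of $\Phi_n$ in each.

The cluster of $e_j$ contains $a_0=P_{F_m}e_j/|P_{F_m}e_j|_n$. Let $\hat a\in\mathcal D$ be its maximizer. Then

$$\Phi(a_0)-\Phi(\hat a)\le\xi|\hat a-a_0| .$$

Both vectors have empirical norm one, so $\big||\hat a|-|a_0|\big|\lesssim\xi|\hat a-a_0|$. Write $\bar a=a/|a|$ and

$$R(a)=\Phi(a)-\Phi(\bar a)=\int_1^{|a|}\partial_{\bar a}\Phi(s\bar a)\,ds .$$

The bounds on the derivatives of $\Phi$, together with $\big||a_0|-1\big|\lesssim\xi$, give $|R(\hat a)-R(a_0)|\lesssim\xi|\hat a-a_0|$. With $z=\big|\hat a/|\hat a|-e_j\big|$, both sides of (A.8) now give

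$$z^2\lesssim\delta^2+\xi|\hat a-a_0|\lesssim\delta^2+\xi(z+\delta+\xi).$$

Hence $|\hat a-e_j|\lesssim\delta+\xi$. ∎

To finish the proof, take as candidates all sums of $D\le Mn$ terms $v\langle a,Z\rangle$, with $a\in\mathcal D$ and $v\in(n^{-2}\mathbb Z\cap[-1,1])^M$. Assign such a sum the weight $CD\log n$, so that $\Sigma\le2$ in Lemma 7.

For each $j$, take the first element of $\mathcal D$ that is nearest to $e_j$ up to sign. Let $a_j$ be its correctly signed version, and put $\varepsilon_j=a_j-e_j$. Sign symmetry gives $E\langle\varepsilon_j,\varepsilon_k\rangle=0$ for $j\ne k$.

Let $A=\{j:t_j>\log n/n\}$, and let $V_0$ be the candidate obtained from $\sum_{j\in A}\theta_j\langle a_j,Z\rangle$ by rounding each $\theta_j$. Uniformly on $\mathcal N$,

$$E|U-V_0|^2\lesssim\sum_{j\notin A}t_j+\sum_{j\in A}t_j\min(1,r_j/n)+n^{-2},\qquad w(V_0)\lesssim|A|\log n .$$

Theorem 2 follows from (A.1), Lemmas 6 and 7, and (3.2). ∎

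### A.6 Proofs of Theorem 3 and the corollaries

*Step 1: from subspaces to coefficients.* Add $n$ independent observations from the model with the same indices and link $N(u,I_M)$. Regress their responses on the scores of $\hat{\mathcal S}$ by least squares. This gives a basis-free estimator of $\beta_1,\ldots,\beta_M$, with coefficient matrix $\hat\Theta$.

By (A.2), $\Pr(|\langle a,Z\rangle|\le t)\le\sqrt{\mathcal I}\,t$ for unit $a$. Under this small-ball condition, the sample covariance $\hat\Sigma$ of an isotropic vector of dimension at most $n/6$ satisfies $\Pr\{\lambda_{\min}(\hat\Sigma)\le t\}\le(Ct)^{n/6}$ (Mourtada; 2022, Theorem 4). Thus $E\lambda_{\min}(\hat\Sigma)^{-4}\lesssim1$. The sample cross-moment of regressors and population residuals has fourth moment $O(n^{-2})$. Pythagoras and Cauchy–Schwarz give, on $\mathcal N$,

$$E\|\hat\Theta-\Theta\|^2\le EL(\hat{\mathcal S})+C/n.\tag{A.9}$$

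At the given model, put $m_j=E\hat\theta_j$, $\epsilon_k=E|\hat\theta_k-\theta_k|^2$, and

$$A=\{j:\langle m_j,\theta_j\rangle\ge t_j/2\}.$$

For $j\notin A$ we have $\epsilon_j\ge t_j/4$. In Steps 2 and 3, fix $k$ with $t_k\le1/n$.

*Step 2: a reflection.* Reflecting $\varphi_k$ preserves the law of $X$ and changes $\theta_k$ to $-\theta_k$. By equivariance, the $k$th row has risk $\epsilon_k$ in both models. By (A.1), the two experiments have Hellinger affinity at least $(1-C/n)^{2n}\ge c$. The two-point bound gives $\epsilon_k\gtrsim t_k$.

*Step 3: rotations.* For finitely supported $(a_j)_{j\ne k}$, define an antisymmetric matrix in the basis $\{\varphi_j\}$ by

$$\mathsf A_{kj}=-\mathsf A_{jk}=a_j\sqrt{\lambda_j/\lambda_k},$$

with all other entries zero. Let $P_s$ be the law of the data after applying $e^{s\mathsf A}$ to every curve. We keep the original coordinates for $\hat\Theta$. Equivariance gives

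$$\frac d{ds}E_s\hat\theta_k\Big|_{s=0}=\sum_ja_jm_j,\qquad E_s|\hat\theta_k-\theta_k|^2\to\epsilon_k\quad(s\to0).$$

The scores are transformed by $e^{s\mathsf B}$, where $\mathsf B_{kj}=a_j\lambda_j/\lambda_k$ and $\mathsf B_{jk}=-a_j$. This flow preserves volume. Differentiating the square root of the density along it bounds the squared Hellinger distance between the two laws of one curve by

$$\frac{s^2}8E\Big[\sum_ja_j\Big\{\frac{\lambda_j}{\lambda_k}\psi(Z_k)Z_j-\psi(Z_j)Z_k\Big\}\Big]^2=\frac{s^2}8\sum_ja_j^2g_{jk}.$$

In terms of the transformed scores, the index matrix is $e^{-s\mathsf B^\top}\Theta$, and

$$\|\mathsf B^\top\Theta\|^2=\Big|\sum_ja_j\theta_j\Big|^2+t_k\sum_ja_j^2\lambda_j^2/\lambda_k^2 .$$

Use (A.1), $nt_k\le1$ and $\lambda_j^2/\lambda_k^2\le2/\kappa_{jk}$. Summing over the observations gives

$$\limsup_{s\to0}\frac{h^2(P_s,P_0)}{s^2}\lesssim\sum_j\frac{a_j^2}{\kappa_{jk}}+n\Big|\sum_ja_j\theta_j\Big|^2 .$$

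Any statistic $S$ satisfies $|E_sS-E_0S|^2\le4h^2(P_s,P_0)(E_s|S|^2+E_0|S|^2)$. With $S=\hat\theta_k-\theta_k$, we obtain

$$\Big|\sum_ja_jm_j\Big|^2\lesssim\epsilon_k\Big\{\sum_j\frac{a_j^2}{\kappa_{jk}}+n\Big|\sum_ja_j\theta_j\Big|^2\Big\}.\tag{A.10}$$

Let $A'\subset A\setminus\{k\}$ be finite, and put $v=\sum_{j\in A'}t_j\kappa_{jk}$. For $l=1,\ldots,M$, try $a_j=\kappa_{jk}\theta_{jl}1\{j\in A'\}$. Since $\sum_{j\in A'}\kappa_{jk}\langle\theta_j,m_j\rangle\ge v/2$, one of these choices has $|\sum_ja_jm_j|\ge v/(2M)$. The braces in (A.10) are at most $v+nv^2$. Hence $\epsilon_k\gtrsim\min(v,1/n)$.

Let $A'$ increase, and add the bound of Step 2. This gives

$$\epsilon_k\gtrsim\min\Big(\frac1n,\sum_{j\in A}t_j\kappa_{jk}\Big).$$

The omitted coordinates, those with $t_k>1/n$, contribute at most $D_n/n$ to the sum over $k$ in (3.1). Summation and (A.9) prove (3.3).

*Step 4: the large coordinates.* For each $k$ with $t_k>1/n$, let $c_k\in\{1,\,1-(4nt_k)^{-1/2}\}$. This defines a hypercube of dimension $D_n$ in $\mathcal N$. Adjacent vertices are at squared distance $1/(4n)$, and their experiments have affinity at least $c$ by (A.1). Assouad's lemma and (A.9) give $R_n\ge cD_n/n-C/n$. Together with (3.3), this proves Theorem 3. ∎

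*Proof of Corollary 1.* By (3.3), $\sum_{t_j\le1/n}t_j=O(n^{-\gamma})$. Thus $O(n^{1-\gamma})$ of the $t_j$ lie in $(1/(2n),1/n]$. Dyadic summation gives $D_n=O(n^{1-\gamma})$, and (3.3) then gives $\rho_n=O(n^{-\gamma})$. The converses follow from Theorems 1(b) and 2. ∎

*Proof of Corollary 2.* We may assume that $\sqrt{\rho_n}\le c_1$. Let $m$ be the largest $m_j$ in Lemma 2 among those $j$ with $r_j\le n\sqrt{\rho_n}$, and let $m=0$ if there are none. Then $m/n\lesssim\sqrt{\rho_n}$. Sign symmetry, Lemma 2 and (3.2) give

$$EL(F_m)=\sum_jt_jE\,\mathrm{dist}^2(e_j,F_m)\lesssim\rho_n+\sum_{j:\,r_j>n\sqrt{\rho_n}}t_j\lesssim\sqrt{\rho_n}.$$

Apply Lemma 8(b) and Theorem 3. ∎
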